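# Convergence of Isotonic Stochastic Approximation on a Lattice: An Exact Criterion for Ordered Continuous Responses

Claude

*Autonomous unpublished manuscript*

Mukerjee's procedure seeks the root of a regression function by observing at the lattice points nearest the root of the current isotonic fit. He proved that the observations are eventually confined to the lattice interval bracketing the root, provided the regression function stays away from zero in its tails and the errors have a common integrable tail bound. We start only from finite means that change sign once. We give a necessary and sufficient condition for his conclusion when the responses are tie-free (for instance continuous), can take both signs, and have laws that are ordered along each tail of the lattice. The sufficient half extends by comparison to unordered laws. In particular, for tie-free responses neither of his assumptions is needed if the errors are symmetric or form a location–scale family with finite variance. With skewed stable errors the procedure can escape to infinity. A second theorem allows ties and contains Mukerjee's theorem, and a third shows that a modified boundary rule needs only the sign change.

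*AMS subject classification.* 62L20, 60G50.

*Key words and phrases.* Stochastic approximation, isotonic regression, fluctuation theory.

## 1. Introduction

Suppose that at each point $x$ of a lattice an experimenter can draw responses with unknown mean $m(x)$, and wishes to locate the point where $m$ changes sign. The method of Robbins and Monro [14] needs a continuum of observation points. Derman's up-and-down method [5] stays on the lattice, but keeps returning to points far from the root. Mukerjee [12] proposed fitting an isotonic regression to all the data and observing next to its root. He showed that, with probability one, only finitely many observations fall outside the lattice interval bracketing the root.

Dupač and Herkenrath [7] compared the procedures of Derman and Mukerjee with one of Robbins–Monro type. Dupač [6] and Charamza [2] studied quasi-isotonic and multivariate variants. Oron, Azriel and Hoff [13] analysed related designs on a finite set of doses. We know of no earlier necessary and sufficient condition for Mukerjee's conclusion.

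On an infinite lattice the difficulty is that the procedure may move outward forever. Mukerjee excludes this by making the signal dominate the noise uniformly. We show that this is far more than is needed. With normal errors, for example, the conclusion holds however fast the mean decays and however fast the variance grows. With skewed errors of infinite variance it can fail even for $m(x)=x$. Theorem 1 locates the boundary exactly for ordered, tie-free responses that can take both signs. Theorem 2 is an elementary extension of Mukerjee's theorem that allows ties. Theorem 3 treats a modified procedure.

The proof of Theorem 1 bounds the numbers of visits to successive pairs of lattice points between two Markov chains. Chains of this kind come from work on random walks in random environments and excited random walks [10, 11], and the duality we use is essentially that of Amir, Berger and Orenshtein [1]. Their transition laws are computed here from Sparre Andersen's identities [8, 15]. The resulting series test resembles the one of Dembo, Huang and Sidoravicius [4] for walks in growing domains. What is new is the reduction of the isotonic procedure to these chains, and the test functions that decide their recurrence.

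## 2. Model and procedure

We take the lattice to be the integers, called sites, and the target level to be $0$. Responses at site $i$ have law $H_i$ with finite mean $m(i)$. Throughout we assume that there are integers $a<b$ with

$$m(i)<0 \ \ (i\le a),\qquad m(i)=0\ \ (a<i<b),\qquad m(i)>0\ \ (i\ge b). \tag{1}$$

The sites $a$ and $b$ are $d_m$ and $d_M$ in [12].

Let $Y_{i,k}$, $k\ge1$, be the response to the $k$th observation at $i$. These variables are independent. Put $S_i(k)=Y_{i,1}+\dots+Y_{i,k}$. The first stage consists of finitely many observations, at sites whose least and greatest are $l_0$ and $r_0$. A random first stage is handled by conditioning on its sites.

After $n$ stages let $\bar y_n(r,s)$ be the average of the responses in $[r,s]$. The isotonic least squares fit at an observed site $x$ is

$$m_n(x)=\max_{r\le x}\min_{s\ge x}\bar y_n(r,s),$$

where $r,s$ range over observed sites. It is interpolated linearly between observed sites. The estimate $\theta_n$ is defined as follows.

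- (a) If $m_n>0$ throughout, $\theta_n$ is the least observed site minus $1$.
- (b) If $m_n<0$ throughout, $\theta_n$ is the greatest observed site plus $1$.
- (c) Otherwise $\theta_n$ is the midpoint of the zero set of $m_n$ within the observed range.

The next stage takes one observation at $\theta_n$ if this is an integer, and otherwise one at each of the two neighbouring integers. The successive observation points are $x_1,x_2,\dots$. The reflection $(x,y)\mapsto(-x,-y)$ preserves the procedure, so we usually argue on the right side only.

We need two properties of the fit. At an observed site $x$,

$$m_n(x)\ge\min_{s\ge x}\bar y_n(x,s). \tag{2}$$

If $x$ is the last, respectively first, observed site at which $m_n$ takes a given value, then

$$\bar y_n(x,x)\le m_n(x),\quad\text{respectively}\quad \bar y_n(x,x)\ge m_n(x). \tag{3}$$

Indeed, if (3) failed, a small change of $m_n(x)$ would keep the fit monotone and reduce the sum of squares.

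We call the responses *tie-free* if almost surely no nonempty finite sum of distinct $Y_{i,k}$ is zero. Then $m_n$ never vanishes at an observed site. This holds if all $H_i$ are continuous. It also holds in bio-assay with an irrational target probability $\omega$, where a response is an indicator minus $\omega$.

## 3. Asymptotic results

We say that the procedure *localizes* if

$$P[a\le x_k\le b\text{ eventually}]=P[a\le\theta_n\le b\text{ eventually}]=1.$$

Mukerjee's theorem asserts localization under assumptions that, on the lattice, amount to (1) together with

$$\inf_{i\notin(a,b)}|m(i)|>0,\qquad \int_0^\infty\sup_i P\big(|Y_{i,1}-m(i)|\ge t\big)\,dt<\infty. \tag{4}$$

**Notation.** A *step law* is a distribution $K$ with finite nonnegative mean whose partial sums $S_1,S_2,\dots$ are almost surely nonzero. For such a law put $u_0=v_0=1$ and

$$p_n=P(S_n>0),\qquad u_n=P(S_1,\dots,S_n>0),\qquad v_n=P(S_1,\dots,S_n<0).$$

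Define

$$A(k)=\sum_{j=0}^k v_j^2,\qquad B(k)=\sum_{j=0}^k u_j^2A(j),\qquad B(-1)=0.$$

For $t>0$ let $\Lambda(K,t)=A(k)$, where $k$ is the least integer with $B(k)\ge t$. If there is no such $k$, let $\Lambda(K,t)=\infty$.

Write $K\succeq K'$, and say that $K$ dominates $K'$, if $p_n(K)\ge p_n(K')$ for all $n$. A sequence of step laws $K_i$ is *ordered* if $K_i\succeq K_{i+1}$ for all large $i$. Its *series* is

$$\sum_i\lambda_i,\qquad \lambda_i=\sup_{j\ge i}\frac1{\Lambda(K_j,j)}. \tag{5}$$

The two *tails* of the model are the sequences of laws of $Y_{i,1}$ and of $-Y_{-i,1}$, for large positive $i$.

An example is the location–scale model

$$Y_{i,k}=m(i)+\sigma(i)z_{i,k},\qquad\sigma(i)>0, \tag{6}$$

where the $z_{i,k}$ are copies of a continuous variable $z$ with mean zero. A tail of (6) is ordered if $|m(i)|/\sigma(i)$ is eventually nonincreasing along it.

**THEOREM 1.** *Assume (1), and let the responses be tie-free.*

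*(i) Suppose each tail dominates, term by term for large $i$, an ordered sequence of step laws whose series diverges. Then the procedure localizes.*

*(ii) Suppose every $H_i$ gives positive probability to both signs, and one tail is ordered and has a convergent series. Then the observation points are unbounded with positive probability.*

*Hence, if both signs are possible at every site and both tails are ordered, the procedure localizes if and only if both series diverge. This holds for every first stage.*

**COROLLARY 1.** *Under (1), with tie-free responses, each of the following implies localization:*

- *(i) every $H_i$ is symmetric about its mean;*
- *(ii) model (6) holds with $Ez^2<\infty$;*
- *(iii) the standardized third absolute central moments of the $H_i$ are bounded;*
- *(iv) the model is bio-assay with an irrational target probability.*

**COROLLARY 2.** *Fix $z$ in (6). The procedure localizes for all $\sigma$ and all $m$ satisfying (1) if and only if the law of $z$ has*

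$$\sum_n u_n^2=\sum_n v_n^2=\infty.$$

**COROLLARY 3.** *In (6), let $z$ be stable with index $\alpha\in(1,2)$ and $\rho=P(z>0)<1/2$. Assume (1), and let $\eta_i=m(i)/\sigma(i)$ be nonincreasing for large $i$. Then the procedure localizes if and only if*

$$\sum_{i\ge b}\eta_i^{\,\alpha(1-2\rho)/(\alpha-1)}=\infty .$$

The remaining two theorems allow ties. Let $q_i=P(S_i(k)\ge0\text{ for all }k)$ for $i\ge b$, and $q_i=P(S_i(k)\le0\text{ for all }k)$ for $i\le a$.

**THEOREM 2.** *Under (1), the procedure localizes if $\sum_{i\ge b}q_i=\sum_{i\le a}q_i=\infty$. This condition holds if the first part of (4) holds and the errors $Y_{i,1}-m(i)$ are uniformly integrable, and so in particular under (4). It also holds if the variances are finite and $\sum m(i)^2/(m(i)^2+\operatorname{Var}Y_{i,1})$ diverges over each tail.*

The *guarded procedure* differs from Mukerjee's only in cases (a) and (b). Let $\nu$ be the number of distinct sites observed so far. In case (b) it moves to the new site only if every observed site has produced at least $\nu$ nonpositive partial sums. Otherwise it takes one more observation at every observed site. Case (a) is the reflection of this rule.

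**THEOREM 3.** *Under (1) alone, the guarded procedure localizes.*

We begin with five lemmas. The first is essentially the closing argument of [12].

**LEMMA 1.** *Almost surely on the event that the observation points are bounded, $x_k$ and $\theta_n$ eventually lie in $[a,b]$.*

**PROOF.** Almost surely $S_i(k)\to\infty$ for every $i\ge b$. Let $r$ be the greatest site observed infinitely often, and suppose $r>b$. The totals at sites beyond $r$ are eventually constant, so (2) gives $m_n(r)>0$, and hence $\theta_n<r$, for large $n$. From then on $r$ is observed only together with $r-1$.

Thus $r-1\ge b$ is observed infinitely often, and (2) gives $m_n(r-1)>0$ for large $n$. Then $\theta_n<r-1$ and $r$ is no longer observed, a contradiction. So $r\le b$. Finally, $\theta_n>b$ forces an observation beyond $b$. The left side is symmetric. ∎

For a random walk with a step law, let $\Gamma(\ell)$ be the number of negative partial sums that precede the $\ell$th positive one, with $\Gamma(0)=0$. It is finite almost surely and nondecreasing in $\ell$. Let $\Gamma^*(\ell)$ be the number of positive partial sums that precede the $\ell$th negative one. We put $\Gamma^*(0)=0$, and $\Gamma^*(\ell)=\infty$ if there is no $\ell$th negative sum or if $\ell=\infty$. For $i\ge b$, write $\Gamma_i$ for the function $\Gamma$ of the walk $S_i$. These random functions are independent.

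Call a stage *regular* if it observes two sites, both of which have been observed before. Let $L_i$ be the total number of regular stages at the pair $(i,i+1)$, and let $N_i$ be the total number of observations at $i$.

**LEMMA 2.** *Let the responses be tie-free. There is a constant $\kappa$, depending only on the first stage, such that the following hold almost surely.*

*(i) The number of negative terms among $S_i(k)$, $1\le k<N_i$, lies between $L_i$ and $L_i+\kappa$. In particular $L_i<\infty$ for $i\ge b$.*

*(ii) For $i>b$ we have $L_i\ge\Gamma_i(L_{i-1})-\kappa$.*

*(iii) For $i>\max(b,r_0)$,*

$$\Gamma_i(L_{i-1})\le L_i\le\Gamma_i(L_{i-1}+1).$$

*If the right side is zero, then site $i+1$ is never observed.*

**PROOF.** In case (c), $\theta_n$ lies between consecutive observed sites $x<x'$ with $m_n(x)<0<m_n(x')$. If $x'>x+1$, the next stage observes within $[x,x']$ and includes a new site. Such gaps occur only within $[l_0,r_0]$, so this happens at most $r_0-l_0$ times. Cases (a) and (b) observe a single new site. Hence at most a constant number $\kappa$ of the observations at any site belong to stages that are not regular. At a site $i>r_0$, only the first observation does.

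If $x'=x+1$, the stage is regular. By (3), the current total is then negative at $x$ and positive at $x+1$. So if the $(k+1)$st observation at $i$ belongs to a regular stage, that stage is at $(i,i+1)$ when $S_i(k)<0$, and at $(i-1,i)$ when $S_i(k)>0$. This proves (i).

It also shows that at least $L_{i-1}$ of the terms $S_i(k)$, $1\le k<N_i$, are positive. Hence at least $\Gamma_i(L_{i-1})$ of them are negative, which gives (ii). For $i>r_0$, exactly $L_{i-1}$ are positive and exactly $L_i$ are negative. This gives both inequalities in (iii).

If $\Gamma_i(L_{i-1}+1)=0$, then $N_i\le L_{i-1}+1$, and $S_i(k)>0$ for all $1\le k\le N_i$. But $i+1$ can first be observed only through case (b) with $i$ the greatest observed site. By (3), that requires a negative total at $i$. ∎

We use Sparre Andersen's identities ([15]; [8], Sections XII.7 and XII.8). If $D_n$ is the number of negative terms among $S_1,\dots,S_n$, then

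$$P(D_n=j)=v_ju_{n-j}. \tag{7}$$

Moreover, for $0\le\xi<1$,

$$\hat u(\xi):=\sum_n u_n\xi^n=\exp\sum_{n\ge1}\frac{p_n\xi^n}n,\qquad \hat v(\xi):=\sum_n v_n\xi^n=\exp\sum_{n\ge1}\frac{(1-p_n)\xi^n}n. \tag{8}$$

In particular $\hat u(\xi)\hat v(\xi)=1/(1-\xi)$. We set $u_n=v_n=0$ for $-\infty\le n<0$.

**LEMMA 3.** *(i) For integers $n,\ell\ge0$,*

$$Eu_{n-\Gamma(\ell)}=u_{n+\ell},\qquad Ev_{n-\Gamma^*(\ell)}=v_{n+\ell}.$$

*(ii) If $K\succeq K'$, then $u_n\ge u'_n$ and $v_n\le v'_n$ for all $n$, and $\Gamma(\ell)$ is stochastically no larger than $\Gamma'(\ell)$.*

**PROOF.** We may take $\ell\ge1$. Since $\{\Gamma(\ell)\le g\}=\{D_{\ell+g}\le g\}$, (7) gives

$$P(\Gamma(\ell)\le g)=\sum_{j=0}^g v_ju_{\ell+g-j}.$$

Multiply by $\xi^g$ and sum over $g$. This yields $E\xi^{\Gamma(\ell)}/(1-\xi)=\hat v(\xi)\sum_nu_{\ell+n}\xi^n$, that is,

$$\hat u(\xi)\,E\xi^{\Gamma(\ell)}=\sum_nu_{\ell+n}\xi^n .$$

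Comparing coefficients gives the first identity. Interchanging the signs gives the second.

The inequalities for $u_n$ and $v_n$ follow from (8). By (7) and (8),

$$\sum_n\xi^nE\zeta^{D_n}=\exp\sum_{k\ge1}\frac{\xi^k}{k}\big(p_k+(1-p_k)\zeta^k\big).$$

By the cycle index formula, $D_n$ therefore has the following description in law. Take a uniform permutation of $n$ objects, mark each cycle of length $k$ independently with probability $1-p_k$, and add the lengths of the marked cycles. So $D_n$, and with it $\Gamma(\ell)$, decreases stochastically as the $p_k$ increase. ∎

Put

$$C_u(j,\ell)=\sum_{n\ge0:\ n\le j<n+\ell}u_nu_{n+\ell},$$

and define $C_v$ likewise. For a finitely supported sequence $\varphi$, let $f(g)=\sum_{n\ge0}u_nu_{n+g}\varphi_{n+g}$. Lemma 3(i) gives $Ef(\Gamma(\ell))=\sum_nu_nu_{n+\ell}\varphi_n$. Consequently

$$Ef(\Gamma(\ell))-f(\ell)=\sum_{j\ge0}(\varphi_j-\varphi_{j+1})\,C_u(j,\ell). \tag{9}$$

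The same identity holds with $v,\Gamma^*,C_v$ in place of $u,\Gamma,C_u$, where $f(\infty)=0$.

**LEMMA 4.** *For $\ell\ge1$ and $k\ge0$,*

$$\sum_ju_j^2C_v(j,\ell)\le2,\qquad\sum_jv_j^2C_u(j,\ell)\le2, \tag{10}$$

$$\sum_{j\le k}u_j^2A(j)C_v(j,\ell)\le4A(\min(k,\ell-1)). \tag{11}$$

**PROOF.** Let $U_j=u_0+\dots+u_j$ and $V_j=v_0+\dots+v_j$. Both $u$ and $v$ are nonincreasing, and $\sum_{n\le j}u_nv_{j-n}=1$. Hence

$$u_jV_j\le1,\qquad v_jU_j\le1,\qquad j+1\le U_jV_j\le2j+1 .$$

For $j<\ell$ we have $C_v(j,\ell)\le v_\ell V_j$. These terms contribute at most $v_\ell U_{\ell-1}\le1$ to the first sum in (10). For $j\ge\ell$ we have $C_v(j,\ell)\le v_j(V_j-V_{j-\ell})\le v_jV_{\ell-1}$. These terms contribute at most

$$V_{\ell-1}\sum_{j\ge\ell}\frac{v_j}{V_j^2}\le V_{\ell-1}\sum_{j\ge\ell}\Big(\frac1{V_{j-1}}-\frac1{V_j}\Big)\le1.$$

This proves the first bound in (10), and the second is symmetric.

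If $k<\ell$, (11) follows from (10). Otherwise use $A(j)\le A(\ell-1)+v_\ell V_j1_{\{j\ge\ell\}}$. The first term contributes at most $2A(\ell-1)$. For $j\ge\ell$, monotonicity of $v$ gives $V_j-V_{j-\ell}\le\ell V_j/(j+1)\le2\ell/U_j$, so $C_v(j,\ell)\le2\ell/U_j^2$. The second term therefore contributes at most

$$2\ell v_\ell\sum_{j\ge\ell}\frac{u_j}{U_j^2}\le\frac{2\ell v_\ell}{U_{\ell-1}}\le2v_\ell V_{\ell-1}\le2A(\ell-1).\qquad∎$$

**LEMMA 5.** *Let $Z_0=0$ and $Z_n=\Gamma^{(n)}(Z_{n-1}+1)$, where the $\Gamma^{(n)}$ come from independent walks with step law $K$. If $n\ge1$ and $t\ge32n$, then*

$$P(Z_n=0)\ge\frac1{4\Lambda(K,t)}-(2/e)^n.$$

**PROOF.** For finite $\ell\ge0$ and $0\le y\le\infty$, we have $\Gamma(\ell+1)<y$ if and only if $\ell<\Gamma^*(y)$. Indeed, for finite $y\geq1$ both say that the $(\ell+1)$st positive sum comes before the $y$th negative one. The other cases are immediate.

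Apply this $n$ times, starting from $y=1$. It gives $P(Z_n=0)=P(X_n>0)$, where $X$ is the Markov chain with $X_0=1$ and transitions $y\mapsto\Gamma^*(y)$. The states $0$ and $\infty$ are absorbing for $X$.

We may assume $\Lambda(K,t)<\infty$. For $0<x\le t$ let $k(x)$ be the least $k$ with $B(k)\ge x$. Define

$$\varphi^x_j=(x-B(j-1))^+,\qquad s_x(g)=\sum_{j\ge0}v_j\big(v_j\varphi^x_j-v_{j+g}\varphi^x_{j+g}\big),$$

omitting the subtracted term when $g=\infty$. The sequence $\varphi^x$ is supported on $[0,k(x)]$. Hence $s_x(0)=0$ and $0\le s_x\le t\Lambda(K,t)$.

For any nonnegative, nonincreasing, finitely supported $\varphi$,

$$v_j(v_j\varphi_j-v_{j+g}\varphi_{j+g})-\tfrac12(v_j^2\varphi_j-v_{j+g}^2\varphi_{j+g})\ge\tfrac12\varphi_{j+g}(v_j-v_{j+g})^2\ge0.$$

Summing over $j$ gives

$$\sum_jv_j(v_j\varphi_j-v_{j+g}\varphi_{j+g})\ge\tfrac12\sum_{j<g}v_j^2\varphi_j .$$

Taking $\varphi=\varphi^x$ gives $s_x(1)\ge x/2$. Except at finitely many $x$, the derivative $\partial_x\varphi^x$ is the indicator of $[0,k(x)]$. Taking this indicator for $\varphi$ gives, for $1\le g<\infty$,

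$$\partial_xs_x(g)\ge\tfrac12A(\min(k(x),g-1)).$$

On the other hand, $\varphi^x_j-\varphi^x_{j+1}\le u_j^2A(j)1_{\{j\le k(x)\}}$. So the dual form of (9), together with (11), gives

$$Es_x(\Gamma^*(g))-s_x(g)\ge-4A(\min(k(x),g-1)).$$

Therefore

$$8\,\partial_xs_x(g)+Es_x(\Gamma^*(g))-s_x(g)\ge0 .$$

This is also true at the absorbing states $g=0$ and $g=\infty$.

Let $\Pi$ be an independent Poisson process of rate one. By the last inequality and the forward equation, $Es_{t/2+8\tau}(X_{\Pi(\tau)})$ is nondecreasing for $0\le\tau\le t/16$. Thus

$$t\Lambda(K,t)\,P(X_{\Pi(t/16)}>0)\ge s_{t/2}(1)\ge t/4.$$

Since $0$ is absorbing and $t/16\ge2n$,

$$P(X_{\Pi(t/16)}>0)\le P(X_n>0)+P(\Pi(2n)\le n).$$

The last probability is at most $2^nE2^{-\Pi(2n)}=(2/e)^n$. ∎

**PROOF OF THEOREM 1(i).** By Lemma 1 and symmetry, it suffices to show that the observation points are bounded above. Choose $i_0>\max(b,r_0,0)$ so that $H_i\succeq K_i\succeq K_{i+1}$ for $i\ge i_0$, where the series of $(K_i)$ diverges.

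If $v_1(K_i)=0$ for all $i\ge i_0$, then $\Gamma_{i_0}\equiv0$ and Lemma 2(iii) finishes the proof. Otherwise we may enlarge $i_0$ so that $v_1(K_i)>0$ for all $i\ge i_0$.

Consider the chain $Z_i=\Gamma'_i(Z_{i-1}+1)$, where the $\Gamma'_i$ come from independent walks with laws $K_i$. Its transitions are stochastically nondecreasing in the state and, by Lemma 3(ii), in $i$. The comparisons below follow by coupling the transitions through their quantile functions.

For $j\ge i_0$ let $P_j$ refer to the chain started from $Z_j=0$, and put

$$e_j=P_j(Z_i>0\text{ for all }i>j).$$

Then $e_j$ is nondecreasing in $j$. Decomposing according to the last zero gives

$$e_j\sum_{i\ge j}P_j(Z_i=0)\le\sum_{i\ge j}P_j(Z_i=0)\,e_i\le1. \tag{12}$$

If $n\ge j$ and $i\ge32n$, the first $n$ steps of the chain are dominated by those of the homogeneous chain with law $K_i$. Apply Lemma 5 with $t=i$ and take the supremum over such $i$. This gives

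$$P_j(Z_{j+n}=0)\ge\tfrac14\lambda_{32n}-(2/e)^n .$$

The sequence $\lambda_i$ is nonincreasing and not summable, so the right side is not summable. By (12), $e_j=0$ for every $j\ge i_0$.

Under $P_j$, the event $Z_{j+1}\ge\ell$ has probability at least $v_1(K_{j+1})^\ell>0$. By monotonicity, the chain started at time $j+1$ from any finite state therefore has a later zero almost surely.

Now let $\tilde Z_{j+1}$ be the total number of negative terms of $S_{j+1}$, and let $\tilde Z_i=\Gamma_i(\tilde Z_{i-1}+1)$ for $i>j+1$. The starting value is finite and independent of these $\Gamma_i$. Since $H_i\succeq K_i$, the chain $\tilde Z$ is dominated by $Z$ with the same starting value. So almost surely $\tilde Z_i=0$ for some $i>j+1$.

By Lemma 2 and induction, $L_r\le\tilde Z_r$ for all $r\ge j+1$. Hence $\Gamma_i(L_{i-1}+1)=0$, and site $i+1$ is never observed. ∎

**PROOF OF THEOREM 1(ii).** Suppose the right tail is ordered and $\sum\lambda_i<\infty$. Write $u^i,v^i,A_i,B_i$ for the quantities belonging to $H_i$, with $i$ large. Since $m(i)>0$, we have $\inf_nu^i_n>0$. So there is a least $k_i$ with $B_i(k_i)\ge i$, and $A_i(k_i)\ge1/\lambda_i$. Define

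$$\varphi^i_n=(1-\lambda_iA_i(n))^+,\qquad f_i(g)=\sum_{n\ge0}u^i_nu^i_{n+g}\varphi^i_{n+g}.$$

Then $\varphi^i_n=0$ for $n\ge k_i$, so $f_i(g)=0$ for $g\ge k_i$. Also $f_i(0)\ge1-\lambda_i\ge1/2$ for large $i$.

Since $\varphi^i_j-\varphi^i_{j+1}\le\lambda_i(v^i_j)^2$, (9) and (10) give

$$Ef_i(\Gamma_i(\ell))\le f_i(\ell)+2\lambda_i. \tag{13}$$

Next we compare $f_i$ with $f_{i-1}$. By Lemma 3(ii), $u^i\le u^{i-1}$ and $A_i\ge A_{i-1}$. Since also $\lambda_i\le\lambda_{i-1}$,

$$\varphi^i_n-\varphi^{i-1}_n\le(\lambda_{i-1}-\lambda_i)A_i(n)1_{\{n<k_i\}}.$$

Therefore

$$f_i(\ell)-f_{i-1}(\ell)\le(\lambda_{i-1}-\lambda_i)\sum_{n:\ n+\ell<k_i}u^i_nu^i_{n+\ell}A_i(n+\ell).$$

Insert $A_i(n+\ell)\le A_i(n)+\sum_{n\le j<n+\ell}(v^i_j)^2$. The first part contributes at most $B_i(k_i-1)<i$ to the sum. The second contributes at most $2$, by (10). Combining this with (13),

$$Ef_i(\Gamma_i(\ell))\le f_{i-1}(\ell)+\varepsilon_i,\qquad \varepsilon_i=2\lambda_i+(i+2)(\lambda_{i-1}-\lambda_i). \tag{14}$$

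Summation by parts shows that $\sum\varepsilon_i<\infty$.

Fix $j>\max(b,r_0)$ so large that the preceding estimates hold from $j$ on and $\sum_{i>j}\varepsilon_i<1/2$. Put $\ell=k_j+1$, $W_j=\ell$, and $W_i=\Gamma_i(W_{i-1})$ for $i>j$. By (14),

$$f_i(W_i)+\sum_{r>i}\varepsilon_r,\qquad i\ge j,$$

is a nonnegative supermartingale. It starts below $1/2$, and it is at least $1/2$ whenever $W_i=0$. Hence the event $F=\{W_i>0\text{ for all }i\ge j\}$ has positive probability.

Let $G$ be the event that the first $\ell+\kappa$ responses at each of the sites $b,\dots,j$ are negative. It has positive probability and is independent of $F$. We claim that the observation points are almost surely unbounded on $F\cap G$.

Suppose they are bounded, and let $r$ be the greatest site observed infinitely often. Lemma 1 gives $r\le b$. Since $L_r<\infty$, Lemma 2(i) shows that $S_r(k)<0$ only finitely often. A nondegenerate walk with mean at most zero is negative infinitely often, almost surely. Hence $r=b$, that is, $N_b=\infty$.

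On $G$, Lemma 2(i) now gives $L_b\ge\ell$. Lemma 2(ii) then gives, successively for $b<i\le j$,

$$L_i\ge\Gamma_i(1)-\kappa\ge\ell.$$

Finally, Lemma 2(iii) gives $L_i\ge W_i$ for all $i\ge j$. On $F$ this contradicts boundedness. ∎

**PROOF OF COROLLARY 1.** For a constant sequence $K_i=K$, the function $\Lambda(K,t)$ is nondecreasing in $t$, and

$$\int_0^\infty\frac{dt}{\Lambda(K,t)}=\sum_k\frac{B(k)-B(k-1)}{A(k)}=\sum_ku_k^2. \tag{15}$$

So its series diverges if and only if $\sum u_k^2=\infty$.

If $K$ has mean zero and finite variance, then $u_k\sim ck^{-1/2}$ with $c>0$ ([8], Sections XII.7 and XVIII.5). It therefore suffices to show that each tail dominates one such step law. We treat the right tail.

In (i), $p_n(H_i)\ge1/2$, so the standard normal law will do. In (ii), take the law of $z$. In (iv), take the law of a Bernoulli$(\omega)$ variable minus $\omega$.

In (iii), let $\beta$ bound the standardized third absolute moments. A standardized error $\epsilon$ has $E|\epsilon|\ge1/\beta$, so $P(\epsilon>0)\ge(E\epsilon^+)^2\ge1/(4\beta^2)$. Use this for small $n$ and the Berry–Esseen theorem for large $n$. We obtain constants $c,C>0$ with

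$$p_n(H_i)\ge\max(c,\ \tfrac12-Cn^{-1/2})\qquad(i\ge b,\ n\ge1).$$

Let $K$ be the centred gamma law with shape $\delta$. Then $p_n(K)=g(n\delta)$, where $g(s)$ is the probability that a gamma variable of shape $s$ exceeds its mean. The function $g$ is continuous, is less than $1/2$ [3], and tends to $0$ as $s\downarrow0$. The one-term Edgeworth expansion gives $\sqrt s\,(\frac12-g(s))\to1/(3\sqrt{2\pi})$ as $s\to\infty$. Hence $g(s)\le\max(c,\frac12-c's^{-1/2})$ for some $c'>0$ and all $s>0$. Taking $\delta\le(c'/C)^2$ gives $H_i\succeq K$. ∎

**PROOF OF COROLLARY 2.** The right tail dominates the law of $z$, and the left tail dominates the law of $-z$. So sufficiency follows from (15) and Theorem 1(i).

Conversely, suppose by symmetry that $\sum u_n^2<\infty$. The convolution of two square summable sequences tends to zero, whereas that of $u$ and $v$ is identically one. Hence $A(\infty)=\infty$.

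Identify variables with their laws. For fixed $n$, the values of $u_n$ and $v_n$ for $z+\eta$ converge to those for $z$ as $\eta\downarrow0$. It follows that

$$\liminf_{\eta\downarrow0}\Lambda(z+\eta,i)\ge\Lambda(z,i),$$

also when the right side is infinite. Choose $\eta_i\downarrow0$ so small that $P(z+\eta_i<0)>0$ and

$$\Lambda(z+\eta_i,i)\ge\tfrac12\min(i^2,\Lambda(z,i)).$$

Take $m(i)/\sigma(i)=\eta_i$ for $i\ge1$. For $i\le0$, take this ratio negative and close enough to zero that both signs are possible. The right tail is ordered and, by (15), its series converges. Theorem 1(ii) applies. ∎

**PROOF OF COROLLARY 3.** The left tail has $p_n\ge1-\rho>1/2$, so it dominates the normal law. If $\inf_{i\ge b}\eta_i>0$, the right tail dominates a fixed law with positive mean, for which $\sum u_n^2=\infty$. Both assertions then hold.

Suppose therefore that $\eta_i\to0$, and put $t_i=\eta_i^{-\alpha/(\alpha-1)}$. In what follows $i$ is large and the constants depend only on $z$. For the law $H_i$,

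$$p_n=P\big(z>-(n/t_i)^{1-1/\alpha}\big).$$

Since $z$ has a bounded density and a finite mean,

$$0\le p_n-\rho\le C(n/t_i)^{1-1/\alpha},\qquad 1-p_n\le C(t_i/n)^{1-1/\alpha}.$$

Monotonicity of $v$ gives $V_n\asymp\hat v(1-1/n)$ for $n\ge2$. Hence, by (8),

$$V_n\asymp\exp\sum_{k\le n}\frac{1-p_k}k\asymp\min(n,t_i)^{1-\rho}.$$

Now use $v_n\le V_n/(n+1)$, $A(n)\ge V_n^2/(n+1)$ and $u_n\le1/V_n$. They give $A(\infty)\le Ct_i^{1-2\rho}$ and, for $1\le n\le t_i$,

$$A(n)\asymp n^{1-2\rho},\qquad B(n)\le C(1+\log n).$$

Consequently

$$c\min(t_i,e^{ci})^{1-2\rho}\le\Lambda(H_i,i)\le Ct_i^{1-2\rho}.$$

Since $t_i$ is nondecreasing, the series of the right tail diverges if and only if $\sum t_i^{2\rho-1}=\infty$. The law of $z$ has full support, so both signs are possible at every site, and Theorem 1 completes the proof. ∎

**PROOF OF THEOREM 2.** By the Borel–Cantelli lemma, almost surely some site $i>\max(b,r_0)$ has $S_i(k)\ge0$ for all $k$. By (2), case (b) cannot occur while $i$ is the greatest observed site. So the observation points are bounded above. They are likewise bounded below, and Lemma 1 applies.

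For $i\ge b$ put $\epsilon=Y_{i,1}-m(i)$. The sample means of the errors at $i$ form a reverse martingale, so Doob's inequality gives $1-q_i\le E(c-\epsilon)^+/(c+m(i))$ for every $c\ge0$. Equivalently,

$$q_i\ge\frac{m(i)-E(\epsilon-c)^+}{m(i)+c}.$$

Under uniform integrability and the first part of (4), one value of $c$ makes this bounded away from zero for all $i\ge b$. The second part of (4) implies uniform integrability.

If $0<E\epsilon^2<\infty$, use $(\epsilon-c)^+\le\epsilon^2/(4c)$ with $c=E\epsilon^2/(2m(i))$. This gives $q_i\ge m(i)^2/(2m(i)^2+E\epsilon^2)$. If $\epsilon=0$ almost surely, then $q_i=1$. ∎

**PROOF OF THEOREM 3.** Suppose the observation points are unbounded above. Then some site $i\ge b$ is observed, and it later passes the test for arbitrarily large $\nu$. This is impossible, because $S_i(k)\to\infty$. So the points are bounded above, and likewise below. The set of observed sites is therefore eventually fixed.

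If case (b) occurs infinitely often, every site in this set is observed infinitely often. By (3), the greatest one has infinitely many negative partial sums, so it is less than $b$. All the observed sites then have mean at most zero, and each has infinitely many nonpositive partial sums. The test is eventually passed and a new site is observed, a contradiction.

Case (a) is symmetric. So eventually only case (c) occurs, and the proof of Lemma 1 applies. ∎

## 4. Remarks

A) Corollary 1 places no restriction on the size of $m$ or on the scale of the errors. For instance, it covers $m(x)=xe^{-x^2}$ with normal errors of arbitrary positive variances. Here the first part of (4) fails, and the second may fail as well.

B) Let $z$ be stable with index $3/2$, mean zero, and maximal skewness to the right. Then $\rho=1/3$, and the condition of Corollary 3 becomes

$$\sum_{i\ge b}m(i)/\sigma(i)=\infty.$$

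For $m(i)=i$ and $\sigma(i)=(1+|i|)^\gamma$ with $\gamma>1$, the procedure localizes exactly when $\gamma\le2$. With normal errors it localizes for every $\gamma$. By Theorem 3, changing the rule in cases (a) and (b) removes the failure.

C) For tie-free responses the interval $[a,b]$ cannot be shortened. The argument in the proof of Theorem 1(ii) shows that, whenever the procedure localizes, $b$ is observed infinitely often. By symmetry, so is $a$.

D) Theorem 1 has two restrictions. Necessity is proved only for ordered tails. Also, ties are excluded, because the midpoint rule can then select a site whose total has either sign, and the counting in Lemma 2 fails. For the unmodified procedure with ties we have only the sufficient condition of Theorem 2.
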